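# Sample complexity of policy search via linear algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett and Tewari bounded the number of simulations needed to select a near-best policy from a parametric class, assuming that policies, transitions and rewards can be computed with a bounded number of arithmetic operations. Their proof rests on two substantial results: a pseudodimension bound that comes from real algebraic geometry, and a uniform convergence theorem that comes from covering numbers. We give a short, self-contained proof that uses neither and gives a slightly better bound. The main step counts the sign patterns of a list of polynomials by looking at the product of a random sublist. It needs only the minimization of one smooth function, the Cauchy–Schwarz inequality and a count of monomials.

## 1 Introduction

In a Markov decision process (MDP), an agent's actions drive a random sequence of states, and the agent collects rewards along the way. When a simulator is available, a natural way to choose from a class of policies is to run all of them on the same random numbers and keep one that does best. This works if, for all policies at once, simulated performance is close to true performance. The question is how many runs that takes.

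Ng and Jordan [12] gave an answer under pseudodimension and Lipschitz conditions. Bartlett and Tewari [4, Thm. 1] assumed instead that each stage of the simulation takes a bounded number of arithmetic operations. Their argument is brief because it delegates the work to two theorems. The first is the dimension bound of Goldberg and Jerrum [8] (see also [2, Thm. 8.4]). It depends on Warren's bound on sign patterns of polynomials [17], which is proved by counting connected components with the help of Bézout's theorem. The second is the deviation inequality of Pollard and Haussler [9, 13], which depends on bounding covering numbers by the pseudodimension.

Standard symmetrization arguments can bypass the second theorem, but they still need a bound on sign patterns, for which recent work continues to invoke Warren (see, for example, [6]). For *zero* patterns, Rónyai, Babai and Ganapathy [14] found a short proof from the dimension of a space of products of the polynomials. The contrast between that proof and the geometry used for signs is noted in [1, Sec. 2.2].

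We show that the same dimension controls sign patterns, at the price of a square (Lemma 1). The square affects only the constant in the sample complexity. With this lemma, the whole theorem can be proved from first principles, with no combinatorial dimensions, covering numbers or algebraic geometry.

Several ingredients are borrowed, although we prove each where it is used. The use of products comes from [14]. The rank inequality inside the proof of Lemma 1 is a case of Forster's sign-rank bound [7]. Forster proved it by putting vectors in isotropic position; we need only Sinkhorn's diagonal scaling [15], obtained by a standard minimization (see [10]). Barak et al. [3] used such scaling to bound the rank of design matrices. The passage from programs to polynomials is that of Goldberg and Jerrum [8], and the statistical step combines the classical threshold and symmetrization arguments [16] with the exponential moment bound for a finite maximum [11]. What we have not found in earlier work is the derivation of a Warren-type bound from Forster's inequality, and the proof of that inequality by diagonal scaling.

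Section 2 describes the setting. Section 3 states the regret bound and derives it from Lemma 1, which is proved in Section 4. The minimax lower bounds of [4] are separate results and are not treated here.

## 2 Preliminaries

The setting is that of [4]. An MDP has Euclidean state and action spaces, an initial distribution $D$, transition distributions $P(\cdot|s,a)$, reward distributions $r(s)$ on $[0,R]$, and a discount factor $\gamma\in(0,1)$. The class $\Pi$ consists of randomized policies $\pi(\cdot;\theta)$, which we refer to by their parameters $\theta\in\mathbb{R}^d$. If $\rho_t$ is the reward at time $t$ under policy $\theta$, its value and regret are

$$V(\theta)=\mathbb{E}\sum_{t=0}^\infty\gamma^t\rho_t,\qquad \mathrm{Reg}(\theta)=\sup_{\theta'}V(\theta')-V(\theta).$$

Computation is over the reals [5], with operations counted as in [4]. One step either applies one of $+,-,\times,/$ to two numbers, or branches on a comparison $<$ between two numbers. These numbers may be inputs, constants or earlier results. Programs never divide by zero.

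**Definition 1.** *Let $\Xi$ be a distribution on $\mathbb{R}^m$ and $\tau$ a positive integer. A map $F$ from real vectors to distributions is $(\Xi,\tau)$-**computable** if some program halts within $\tau$ steps on every input $(x,\xi)$ and, for each $x$, its output has distribution $F(x)$ when $\xi\sim\Xi$.*

**Assumption A.** *For some $\Xi$ and $\tau$, the maps $(s,\theta)\mapsto\pi(s;\theta)$, $(s,a)\mapsto P(\cdot|s,a)$ and $s\mapsto r(s)$ are all $(\Xi,\tau)$-computable.*

As in [4], simulated rewards lie in $[0,R]$. Write $B=R/(1-\gamma)$, which bounds every value and every regret. For an accuracy $0<\epsilon\le B$, put¹

$$\kappa=B/\epsilon,\qquad H=\lceil\log_{1/\gamma}(2\kappa)\rceil .$$

A simulation up to time $H$ calls the policy and transition programs $H$ times each and the reward program $H+1$ times. Its randomness is therefore a vector $z\sim D\times\Xi^{3H+1}$. Let $f_\theta(z)=\sum_{t=0}^H\gamma^t\rho_t\in[0,B]$ be the resulting return, and let $V^H(\theta)=\mathbb{E}f_\theta(z)$. Then

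$$0\le V(\theta)-V^H(\theta)\le\gamma^{H+1}B\le\epsilon/2. \tag{1}$$

Given independent copies $z_1,\dots,z_n$ of $z$, define the empirical estimate and its largest error by²

$$\hat V^H(\theta)=\frac1n\sum_{i=1}^nf_\theta(z_i),\qquad \Delta=\sup_\theta\big|\hat V^H(\theta)-V^H(\theta)\big| .$$

We call $\theta_n$ an $\epsilon'$-approximate maximizer if $\hat V^H(\theta_n)\ge\sup_\theta\hat V^H(\theta)-\epsilon'$.

Finally, the *sign pattern* of real polynomials $p_1,\dots,p_\ell$ at a point $\theta\in\mathbb{R}^d$ is the bit vector $(1_{(p_j(\theta)>0)})_{j\le\ell}$. All constant polynomials have degree $0$, and $\log$ is the natural logarithm.

## 3 Regret Bound for Simulations Computable in Bounded Time

**Theorem 1.** *Let Assumption A hold, and let*

$$n\ \ge\ 128\,d\kappa^2\,(H\tau+\log\kappa). \tag{2}$$

*Then every $\epsilon'$-approximate maximizer $\theta_n$ of $\hat V^H$ satisfies $\mathbb{E}[\mathrm{Reg}(\theta_n)]\le3\epsilon+\epsilon'$.*

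This contains Theorem 1 of [4]. If $B\le3\epsilon$, the conclusion holds for every $n$. Otherwise $\log\kappa>1$, so $H\tau+\log\kappa\le2H\tau\log\kappa$, and (2) follows from

$$n\ \ge\ 256\,\frac{R^2Hd\tau}{(1-\gamma)^2\epsilon^2}\,\log\frac{R}{\epsilon(1-\gamma)},$$

which is the condition in [4] with an explicit constant.

The proof uses one lemma, established in Section 4.

**Lemma 1.** *Real polynomials in $d$ variables whose degrees sum to at most $K$ have at most $\binom{K+d}{d}^2$ sign patterns.*

*Proof of Theorem 1.* We replace each return by a single bit. For $x=(z,u)$ with $u\in[0,B]$, let

$$g_\theta(x)=1_{(u<f_\theta(z))}.$$

Step 1 counts the ways these bits can behave on a sample, Step 2 turns the count into a bound on $\Delta$, and Step 3 bounds the regret.

STEP 1. Computing $g_\theta(x)$ takes at most $(3H+1)\tau$ steps for the simulation, $2H$ for the discounted sum by Horner's rule, and one final comparison. The total is at most $T=7H\tau$.

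Fix $x$ and let $\theta$ vary. The possible runs form a binary tree with fewer than $2^T$ comparison nodes. Along each path, a number available after $t$ steps is a ratio of polynomials in $\theta$ of degree at most $2^t$, whose denominator is nonzero for every $\theta$ following that path. This holds initially, and an arithmetic operation on two fractions at most doubles the degree bound. A comparison $a/b<a'/b'$ is equivalent to

$$(a'b-ab')\,bb'>0,$$

so each comparison node tests the positivity of one polynomial of degree at most $2^{T+1}$. The sign pattern of these polynomials at $\theta$ determines the path taken, and hence $g_\theta(x)$.

Now fix any $2n$ inputs $x$. The degrees of all their polynomials sum to at most $K=n4^{T+1}$. By Lemma 1, as $\theta$ varies, the vector of the $2n$ bits $g_\theta(x)$ takes at most $\Gamma=\binom{K+d}{d}^2$ values.

Since $K\ge d$, we have $\binom{K+d}{d}\le(2eK/d)^d$, and so $2\Gamma\le(16e\,4^Tn/d)^{2d}$. Also, $\log y\le y-1$ at $y=n/(8d\kappa^2)$ gives $\log(n/d)\le2+2\log\kappa+n/(8d\kappa^2)$. Using (2) in the last inequality,

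$$\log(2\Gamma)\le2d\Big(14H\tau+\log\frac nd\Big)\le32d(H\tau+\log\kappa)+\frac{n}{4\kappa^2}\le\frac{n}{2\kappa^2}. \tag{3}$$

STEP 2. Let $x_i=(z_i,u_i)$, with the $u_i$ drawn independently and uniformly from $[0,B]$. Let $x_1',\dots,x_n'$ be an independent copy of this sample, and put $Y_i(\theta)=g_\theta(x_i)-g_\theta(x_i')$. The average of $g_\theta(z,u)$ over $u$ is $f_\theta(z)/B$, so

$$\mathbb{E}\Big[\sum_iY_i(\theta)\ \Big|\ z_1,\dots,z_n\Big]=\frac nB\big(\hat V^H(\theta)-V^H(\theta)\big).$$

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Then

$$\mathbb{E}\exp\Big(\frac{n\Delta}{\kappa B}\Big)\le\mathbb{E}\sup_\theta\exp\Big(\frac1\kappa\Big|\sum_iY_i(\theta)\Big|\Big)=\mathbb{E}\sup_\theta\exp\Big(\frac1\kappa\Big|\sum_i\sigma_iY_i(\theta)\Big|\Big).$$

The inequality is Jensen's. The equality holds because exchanging $x_i$ with $x_i'$ negates $Y_i$ and preserves the joint distribution of the samples.

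Condition on both samples. By Step 1, the last supremum ranges over at most $\Gamma$ vectors $Y\in\{-1,0,1\}^n$. For each of them, $e^{|t|}\le e^t+e^{-t}$ gives

$$\mathbb{E}_\sigma\exp\Big(\frac1\kappa\Big|\sum_i\sigma_iY_i\Big|\Big)\le2\prod_i\cosh(Y_i/\kappa)\le2e^{n/(2\kappa^2)}.$$

Bounding the supremum by a sum and using (3), we obtain

$$\mathbb{E}\exp\Big(\frac{n\Delta}{\kappa B}\Big)\le2\Gamma e^{n/(2\kappa^2)}\le e^{n/\kappa^2}. \tag{4}$$

By Jensen's inequality again, $\mathbb{E}\Delta\le B/\kappa=\epsilon$.

STEP 3. For every $\theta$, (1) and the choice of $\theta_n$ give

$$V(\theta)\le\hat V^H(\theta)+\Delta+\frac\epsilon2\le\hat V^H(\theta_n)+\Delta+\frac\epsilon2+\epsilon'\le V(\theta_n)+2\Delta+\frac\epsilon2+\epsilon'.$$

Hence $\mathbb{E}[\mathrm{Reg}(\theta_n)]\le2\,\mathbb{E}\Delta+\epsilon/2+\epsilon'\le3\epsilon+\epsilon'$. $\square$

The high-probability estimate obtained within the proof in [4] also follows. By (4) and Markov's inequality, $\Pr(\Delta>2\epsilon)\le e^{-n/\kappa^2}$. Steps 1 and 2 are valid for any $H\ge1$, so we may apply this with $\epsilon/4$ in place of $\epsilon$ and $H$ unchanged. Together with (1), it shows that $O\big(\kappa^2(dH\tau+d\log\kappa+\log(1/\delta))\big)$ simulations give $\sup_\theta|\hat V^H(\theta)-V(\theta)|\le\epsilon$ with probability at least $1-\delta$.

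## 4 Counting Sign Patterns by Linear Algebra

At points with different sign patterns, a random product of the polynomials has uncorrelated signs. Yet all such products lie in a space of dimension $\binom{K+d}{d}$. We can compare these two facts once the values are rescaled to give every point the same average weight.

*Proof of Lemma 1.* Let the polynomials be $p_1,\dots,p_\ell$, and choose points $\theta_1,\dots,\theta_N$, one for each sign pattern. Subtract from every $p_j$ a positive constant smaller than all the positive numbers among the $p_j(\theta_i)$. The degrees and these $N$ patterns are unchanged, and now no $p_j(\theta_i)$ is zero.

Let $J$ be a uniformly random subset of $\{1,\dots,\ell\}$. All expectations below are finite averages over $J$. Put

$$q=\prod_{j\in J}p_j,\qquad\chi_i=\operatorname{sign}q(\theta_i)\in\{-1,+1\}.$$

If $i\ne i'$, some $p_j$ has opposite signs at $\theta_i$ and $\theta_{i'}$. Switching whether $j$ belongs to $J$ negates $\chi_i\chi_{i'}$, so $\mathbb{E}\chi_i\chi_{i'}=0$. Thus, for every unit vector $v\in\mathbb{R}^N$,

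$$\mathbb{E}\langle v,\chi\rangle^2=1. \tag{5}$$

To rescale, let $y\in\mathbb{R}^N$ minimize the smooth function

$$\phi(y)=\mathbb{E}\log\sum_ie^{y_i}|q(\theta_i)|\qquad\text{subject to }\sum_iy_i=0.$$

A minimizer exists because $\phi(y)\ge\max_iy_i+\mathbb{E}\log\min_i|q(\theta_i)|$, which tends to infinity as $\|y\|\to\infty$ in this hyperplane. Define the random vector $w$ by

$$w_i=\frac{e^{y_i}q(\theta_i)}{\sum_ke^{y_k}|q(\theta_k)|},\qquad\text{so that}\qquad\langle w,\chi\rangle=\sum_i|w_i|=1.$$

At the constrained minimum, the partial derivatives $\partial\phi/\partial y_i=\mathbb{E}|w_i|$ are all equal. They sum to $1$, so each is $1/N$. For every unit vector $v$, Cauchy–Schwarz with weights $|w_i|$ now gives

$$\mathbb{E}\langle v,w\rangle^2\le\mathbb{E}\sum_i|w_i|\,v_i^2=\frac1N. \tag{6}$$

Since $\deg q\le K$ and $y$ does not depend on $J$, the vector $w$ always lies in the fixed subspace

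$$W=\big\{(e^{y_i}h(\theta_i))_{i\le N}:\ h\text{ a polynomial of degree at most }K\big\}.$$

Its dimension $L$ is at most $\binom{K+d}{d}$, the number of monomials of degree at most $K$. Expand $w$ in an orthonormal basis $v^1,\dots,v^L$ of $W$, and apply Cauchy–Schwarz to each term using (5) and (6):

$$1=\mathbb{E}\langle w,\chi\rangle=\sum_{k=1}^L\mathbb{E}\big[\langle v^k,w\rangle\langle v^k,\chi\rangle\big]\le\frac{L}{\sqrt N}.$$

Therefore $N\le L^2\le\binom{K+d}{d}^2$. $\square$

## Footnotes

¹ The rounding of $H$ is left implicit in [4], and it does not matter. If $\log_{1/\gamma}(2\kappa)\ge1$, rounding up at most doubles it, and the proof works equally well with $H$ rounded down. Otherwise every policy has regret at most $\gamma B<\epsilon/2$, since the reward at time $0$ does not depend on the policy.

² The usual measurability conventions apply. The map $(\theta,z)\mapsto f_\theta(z)$ is Borel, so our suprema over $\theta$ are measurable for the completed probability measure. The choice of $\theta_n$ is taken to be measurable, as the statement of the theorem requires.
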